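# The Exact Recovery Threshold of Convex Edge Penalties in Partially Labeled Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation minimization clusters a partially labeled graph by extending each cluster indicator separately, at minimum total edge penalty. We determine how far a better convex penalty can take this method. For a stochastic block model with two equal clusters, we find the sharp threshold for exact recovery over all even convex penalties. Below it, no minimizer even ranks the two clusters correctly. Above it, a penalty with two slopes succeeds. At logarithmic degree, every penalty needs a constant fraction of the nodes to be labeled. We then show that convexity alone does not cause this barrier. An explicit convex penalty that couples the two indicators recovers clusters of size $n$ from one label each, in models where every uncoupled penalty needs $n^{1/3-o(1)}$ labels.

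## I. Introduction

The stochastic block model (SBM) is the standard test case for graph clustering [1]. Consider two clusters of size $n$, with edge probability $p$ inside them and $q$ between them. At logarithmic degree, exact recovery becomes possible at $n(\sqrt p-\sqrt q)^2\sim\log n$ [2]. No labels are needed, and revealing a fixed fraction of them does not move this threshold [3].

Many semi-supervised methods fix a graph signal on the labeled nodes and minimize a convex penalty of its differences along edges. Examples are minimum cuts [4], harmonic extension [5] and $\ell_r$ regularization [6]. Jung [7] analyzes total variation (TV) minimization in the partially labeled SBM with $S$ labels per cluster. His sufficient condition asks that $Sp/q$ be at least of order $n^2$, which forces $p/q$ to grow linearly in $n$. We ask what can be achieved at a fixed ratio $p/q$ if the penalty may be chosen freely.

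The nearest earlier results treat particular methods. Jung et al. [8] derive a flow condition for TV minimization and test its SBM version numerically. Calder and Drenska [9] give sufficient conditions for the harmonic and game-theoretic Laplacians on the SBM. Degeneracy at low label rates is known for power penalties on geometric graphs [6], [10], [11]. We know of no earlier exact recovery threshold that ranges over all convex penalties.

This paper provides:

- a lower bound for every even convex penalty, every minimizer and every rounding threshold;
- a piecewise linear penalty that attains this bound, including its constant;
- a coupled convex penalty that beats the bound by a polynomial factor.

**Notation.** We write $\vee,\wedge$ for the entrywise maximum and minimum, and $(s)_+=s\vee0$. Adjacency is denoted $j\sim k$, and $e(A,B)$ counts the edges between disjoint sets $A,B$. "Whp" means with probability tending to one.

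## II. Problem Formulation

The graph $\mathcal G=(\mathcal V,\mathcal E)$ has two clusters of $n$ nodes, encoded by $\sigma\in\{\pm1\}^{\mathcal V}$. Edges are independent, with probability $p$ within a cluster and $q$ otherwise. Each cluster consists of $S$ labeled nodes $M_\pm$ and $m=n-S$ unlabeled nodes $U_\pm$. Put $M=M_+\cup M_-$ and $U=U_+\cup U_-$. Throughout, $n\to\infty$ and

$$\rho=p/q>1\text{ is fixed},\qquad \frac{\log n}{n}\le p=o(1),\qquad 1\le S\le n/\rho .$$

Constants may depend on $\rho$. The threshold is expressed through

$$w=\frac{(\rho-1)S}{m}\le 1,\qquad h(t)=p(1-e^{-t})+q(1-e^{t}),$$

$$H(t)=S\,h(t)+m\,h(wt),\qquad J=\max_{t\ge0}H(t).\tag{1}$$

The function $h$ is concave, with maximum $(\sqrt p-\sqrt q)^2$ at $t_0=\frac12\log\rho$. Since $H'(t)=S[h'(t)+(\rho-1)h'(wt)]$, the maximizer $t^*$ of $H$ lies in $[t_0,2\log\rho]$. Hence

$$S(\sqrt p-\sqrt q)^2\le H(t_0)\le J\le t^*H'(0)=O(Sp).\tag{2}$$

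At $S=n/\rho$ we have $w=1$ and $J=n(\sqrt p-\sqrt q)^2$, which is already the information-theoretic exponent. This is why we do not consider larger $S$.

## III. Generalized TV Minimization

The method of [7] computes signals $x^{(1)},x^{(2)}$ that agree on $M$ with the indicators of the positive and the negative cluster. It assigns each node to the larger signal. With a general edge penalty $\Phi$, the objective is

$$\sum_{\{j,k\}\in\mathcal E}\Phi\big(x^{(1)}_j-x^{(1)}_k,\;x^{(2)}_j-x^{(2)}_k\big).\tag{3}$$

TV minimization uses $\Phi(a_1,a_2)=|a_1|+|a_2|$.

A *scalar penalty* is an even convex function $\phi:\mathbb R\to\mathbb R$ with $\phi(1)>\phi(0)$. It may depend arbitrarily on $n,p,q,S$. It defines the problem

$$F^*=\min F(x)\quad\text{s.t. }x=\sigma\text{ on }M,\qquad F(x)=\sum_{\{j,k\}\in\mathcal E}\phi(x_j-x_k).\tag{4}$$

If $\phi(1)=\phi(0)$ were allowed, the signal that vanishes on $U$ would solve (4). We say that $x$ *separates* if

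$$\operatorname{gap}(x):=\min_{U_+}x-\max_{U_-}x>0 .$$

For the uncoupled penalty $\Phi(a_1,a_2)=\phi(2a_1)+\phi(2a_2)$, both $2x^{(1)}-1$ and $1-2x^{(2)}$ solve (4). So does their average $x^{(1)}-x^{(2)}$. The assignment can therefore be correct, without ties, only if some solution of (4) separates. Separation is also necessary for rounding at any other threshold, even one chosen with knowledge of $\sigma$.

## IV. When Can It Work?

We state both results before deriving them.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$.*

*(a) If $J\le(1-\varepsilon)\log n$, then*
$$\sup_\phi\ \mathrm P\{\text{some solution of (4) separates}\}\to0,$$
*where the supremum is over all scalar penalties.*

*(b) Suppose $J\ge(1+\varepsilon)\log n$. Let $v=(1-\eta)w$ for a sufficiently small constant $\eta=\eta(\rho,\varepsilon)>0$, and let*
$$\phi(s)=v|s|+(1-v)\big(|s|-\tfrac23\big)_+ .\tag{5}$$
*Then whp (4) has a unique solution, and it equals $\sigma/3$ on $U$.*

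By (2), every scalar penalty needs $S=\Omega(\log n/p)$. A majority vote among labeled neighbors already succeeds with this order of labels, by a Chernoff bound. All the edges between unlabeled nodes therefore save only a constant factor.

The weight $w$ has a flow interpretation. If an edge to a labeled node carries one unit, an unlabeled node receives a net flow of about $S(p-q)$. This flow leaves through about $mq$ edges to the other cluster. An unlabeled neighbor can thus count only $S(p-q)/(mq)=w$ times as much as a labeled one. The quantity $J$ is the error exponent of this weighted vote. Favoring edges at labeled nodes is also the idea behind the weighted nonlocal Laplacian [12].

For the second result, put $d=m(p+q)$ and $\beta=S(p-q)^2/(2q)$. Fix a smooth even function $\omega:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define

$$\chi(s)=2\sum_{k\in\mathbb Z,\ |k|\le d/4}\Big[\omega\Big(\frac{ds-k}{\beta}-2\Big)-\omega\Big(\frac{ds-k}{\beta}+2\Big)\Big],$$

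$$\Phi(a_1,a_2)=n^6a_1^2+\big|a_1-a_2-\chi(2a_1)\big|.\tag{6}$$

**Theorem 2.** *Suppose $Sp\to0$ and $Sp\sqrt{np}\ge\log^3n$. For large $n$, the penalty (6) is even and convex. Whp every minimizer of (3) satisfies $x^{(1)}-x^{(2)}=\sigma$.*

Here $J\to0$, so every scalar penalty fails. At $p=n^{-1/3}\log^2n$, the penalty (6) needs one label per cluster, while the best scalar penalty needs $\Theta(n^{1/3}/\log n)$.

### A. Proof of Theorem 1(a)

We show that whp, uniformly in $\phi$,

$$F(y)\ge F^*+\tfrac14\big(\phi(1)-\phi(0)\big)\operatorname{gap}(y)\quad\text{for all feasible }y.\tag{7}$$

It suffices to treat smooth, strictly convex $\phi$. Indeed, any scalar penalty is a locally uniform limit of such penalties. Their optimal values converge, because truncation gives minimizers in $[-1,1]^{\mathcal V}$. For fixed $n$ there are finitely many graphs, so along a subsequence the set of graphs satisfying (7) is constant. On these graphs (7) passes to the limit.

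Thus $\psi=\phi'$ is continuous, odd and strictly increasing, and $\psi(1)\ge\phi(1)-\phi(0)$. No constant or rate of convergence below depends on $\phi$.

We will pin two nodes with misleading neighborhoods at a common value. Fix $i\in U_+$ and $i'\in U_-$. Let $\mathcal G'$ and $U'_\pm$ be obtained by deleting them, and assume for now that $\mathcal G'$ is connected.

**Definition.** For $\theta\in(-1,1)$, the *pinned signal* $u=u^\theta$ minimizes $F$ subject to

$$u=\sigma-\theta\text{ on }M,\qquad u_i=u_{i'}=0,\qquad \sigma_ju_j\ge0\text{ on }U.$$

Its *inflow* at $j$ is $r_j=\sum_{k\sim j}\psi(u_k-u_j)=-\partial_jF(u)$. We write $\tau_\pm=\psi(1\mp\theta)$ and $\tau=\tau_++\tau_-$.

The pinned signal is unique and bounded, and hence continuous in $\theta$. Its optimality conditions are

$$\sigma_jr_j\le0,\qquad r_ju_j=0\qquad(j\in U'_+\cup U'_-).\tag{8}$$

**Proposition 1.** *If $r_i\le-\psi(1)/2$ and $r_{i'}\ge\psi(1)/2$ for some $\theta$, then (7) holds.*

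*Proof.* We may assume $\operatorname{gap}(y)>0$. Let $\theta'$ be the midpoint of the gap, and put $z=y-\theta'$. By symmetry, assume $\theta'\ge\theta$. Then $z\le u$ on $M$, so $(z\wedge u)+\theta'$ is feasible and $F(z\wedge u)\ge F^*$. By convexity,

$$F(z\vee u)\ge F(u)-\sum_{j\in U}r_j(z_j-u_j)_+ .$$

If $r_j>0$, then $j\in U_-$ and $u_j=0>z_j$, so that term vanishes. Keeping only $j=i$ gives $F(z\vee u)\ge F(u)+\psi(1)\operatorname{gap}(y)/4$. Convex functions of differences are submodular, so $F(z)+F(u)\ge F(z\vee u)+F(z\wedge u)$. Since $F(z)=F(y)$, the claim follows. ∎

The next bound uses flow conservation, as in [7], [8].

**Proposition 2.** *For each $\theta$ there are numbers $g_j\in[0,\tau_+]$, $j\in U'_+$, that depend on the graph only through $\mathcal G'$ and have the following properties. For all $\theta'\ge\theta$ we have $\psi(u^{\theta'}_j)\le g_j$, and*

$$\sum_{j\in U'_+}e(j,U'_-)\,g_j\le R:=\sum_{j\in U'_+}\big(e(j,M_+)\tau_+-e(j,M_-)\tau_-\big)_+ .\tag{9}$$

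*Proof.* Let $\bar u$ minimize the objective on $\mathcal G'$ subject to $\bar u=\sigma-\theta$ on $M$, $\bar u=0$ on $U'_-$, and $\bar u\ge0$ on $U'_+$. Truncation gives $\bar u\le1-\theta$. Put $g_j=\psi(\bar u_j)$. The inflows of $\bar u$ in $\mathcal G'$ satisfy $\bar r_j\le0$ and $\bar r_j\bar u_j=0$ on $U'_+$.

Let $u=u^{\theta'}$, and suppose that $u-\bar u$ has a positive maximum on $\mathcal G'$. This difference is nonpositive on $M\cup U'_-$. By connectivity, the maximum is attained at some $j\in U'_+$ that has a neighbor with a smaller difference. Edges from $i,i'$ contribute nonpositively to $r_j$, so $r_j<\bar r_j\le0$. As $u_j>0$, this contradicts (8).

Now sum $\bar r_j=0$ over $A=\{j\in U'_+:\bar u_j>0\}$. Edges inside $A$ cancel, and edges from $U'_+\setminus A$ contribute nonpositively. An edge into $j$ from $M_+$, $M_-$ or $U'_-$ contributes at most $\tau_+$, $-\tau_-$ or $-g_j$, respectively. This gives (9). ∎

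The *profile* $(n_1,n_2,n_3,n_4)$ of $j\in U_\pm$ counts its neighbors in $M_\pm,M_\mp,U_\pm,U_\mp$. Converses for the SBM commonly look for nodes with atypical neighborhoods [1], [2]. A second moment argument lets us assume that $i,i'$ are such nodes.

**Proposition 3.** *Let $\mathcal B$ be a set of profiles with $n_3,n_4=O(np)$. Let $B_j$ be the event that $j$ has a profile in $\mathcal B$, and suppose that $\pi=\mathrm P(B_j)$ satisfies $n\pi\to\infty$. Uniformly over events $\mathcal A$ invariant under permutations within $U_+$ and within $U_-$,*

$$\mathrm P(\mathcal A)\le o(1)+3\,\mathrm P(\mathcal A\mid B_i,B_{i'},i\not\sim i').$$

*Proof.* For distinct $j,k\in U$, symmetry gives $\mathrm P(j\sim k\mid B_j)=O(p)$. Hence $\mathrm P(B_j\mid j\sim k)=O(\pi)$. Also $\mathrm P(B_j\mid j\not\sim k)\le\pi/(1-p)$. Given the status of this edge, $B_j$ and $B_k$ are independent. Therefore

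$$\mathrm P(B_j,B_k,j\sim k)=O(p\pi^2),\qquad \mathrm P(B_j,B_k,j\not\sim k)\le(1+o(1))\pi^2 .$$

By Chebyshev's inequality, $Z_\pm=\sum_{j\in U_\pm}1_{B_j}$ equals $(1+o(1))m\pi$ whp. Thus

$$\mathrm P(\mathcal A)\le o(1)+\frac{2\,\mathrm E[Z_+Z_-1_{\mathcal A}]}{(m\pi)^2}=o(1)+\frac{2\,\mathrm P(\mathcal A,B_i,B_{i'})}{\pi^2}.$$

The two preceding estimates finish the proof. ∎

We take $\mathcal A$ to be the failure of (7), and condition on $B_i,B_{i'},i\not\sim i'$, with $\mathcal B$ chosen below. The law of $\mathcal G'$ is unchanged. A symmetric SBM is connected whp when its mean degree exceeds $\log n$ by a fixed factor [1]. This applies to $\mathcal G'$, since $n(p+q)\ge(1+1/\rho)\log n$. Given $\mathcal G'$ and the two profiles, the neighborhoods of $i,i'$ in $U'_\pm$ are independent uniform subsets of prescribed sizes.

Define

$$\Sigma_\pm(\theta)=\sum_{j\in U'_\pm}e(j,\{i,i'\})\,|\psi(u_j^\theta)| .$$

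Let $T$ contain the nodes $j\in U'_+$ with $e(j,U'_-)\ge(1-(mq)^{-1/3})mq$. A Chernoff bound gives $\mathrm P(j\notin T)=o(1/(np))$. So whp all neighbors of $i,i'$ in $U'_+$ belong to $T$. On this event, Proposition 2 gives

$$\Sigma_+(\theta')\le\bar\Sigma(\theta):=\sum_{j\in T}e(j,\{i,i'\})\,g_j\qquad(\theta'\ge\theta).\tag{10}$$

Given $\mathcal G'$ and the profiles, (9) and the negative correlation of sampling without replacement imply

$$\mathrm E\bar\Sigma\le(1+o(1))\frac{e(U'_+,\{i,i'\})}{m^2q}\,R,\qquad \operatorname{Var}\bar\Sigma\le\tau_+\mathrm E\bar\Sigma .\tag{11}$$

Symmetric statements hold for $\Sigma_-$. By passing to subsequences, we may assume that $Sp$ has a limit in $[0,\infty]$.

**Case 1: the limit is finite.** Let $\mathcal B$ require $n_1=0$, $n_2=\ell$ and $n_3,n_4\le2np$. If $Sp\to0$, take $\ell=1$, so that $\pi=\Omega(q)$. Otherwise $\pi$ has a positive Poisson limit for each fixed $\ell$, and we let $\ell\to\infty$ slowly. Either way, $n\pi\to\infty$ and $Sp=o(\ell)$.

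Take $\theta=0$. Then $\mathrm ER\le mSp\,\psi(1)$. By (10), (11) and Markov's inequality, whp $\Sigma_\pm\le\ell\psi(1)/2$. Hence

$$r_i\le-\ell\psi(1)+\Sigma_+\le-\psi(1)/2,$$

and likewise $r_{i'}\ge\psi(1)/2$. Proposition 1 applies.

**Case 2: $Sp\to\infty$.** For a small constant $\eta>0$, put $t=t^*+\eta$ and

$$(\mu_1,\mu_2,\mu_3,\mu_4)=(Spe^{-t},\,Sqe^{t},\,mpe^{-wt},\,mqe^{wt}).$$

Let $\mathcal B$ require $|n_l/\mu_l-1|\le\sqrt p+(Sp)^{-1/3}$ for $l=1,\dots,4$.

*Such profiles occur.* Let $X=n_1-n_2+w(n_3-n_4)$. Since $mw=O(S)$, we have $\log\mathrm Ee^{-tX}=-H(t)+o(Sp)$. On $\mathcal B$, we have $X=H'(t)+o(Sp)$. Under the law tilted by $e^{-tX}$, the $n_l$ are binomial with means $(1+O(p))\mu_l$. So $\mathcal B$ has tilted probability $1-o(1)$. Using (2) and $|H'(t)|=O(\eta Sp)$, we get

$$\log\pi=-H(t)+tH'(t)+o(Sp)\ge-(1+O(\eta))J .$$

As $J\le(1-\varepsilon)\log n$, a small enough $\eta$ gives $n\pi\to\infty$.

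Moreover, $h'(t^*)\le0=H'(t^*)$, and $h''\le-q$ on $[0,\infty)$. Hence

$$\mu_1-\mu_2+w(\mu_3-\mu_4)_+=\max\{Sh'(t),H'(t)\}\le-\eta Sq.\tag{12}$$

*Flows from unlabeled neighbors.* The ratio $\tau_-/\tau_+$ increases continuously from $0$ to $\infty$. Let $I$ be the compact interval of $\theta$ on which it lies in $[1/\rho,\rho]$. Whp

$$\sum_{j\in U'_+}\big(|e(j,M_+)-Sp|+|e(j,M_-)-Sq|\big)=o(mSp),$$

because the expectation is $O(m\sqrt{Sp})$. Therefore $R\le mSq(\rho\tau_+-\tau_-)+o(mSp\,\tau)$ on $I$. We claim that whp, simultaneously for all $\theta\in I$,

$$\Sigma_\pm(\theta)\le(\mu_3+\mu_4)\frac Sm(\rho\tau_\pm-\tau_\mp)+o(Sp\,\tau).\tag{13}$$

For fixed $\theta$, (11) and Chebyshev's inequality give this bound for $\bar\Sigma(\theta)$. Apply it on a grid of $O(1/\nu)$ points of $I$, including its endpoints, between which $\tau_-/\tau_+$ grows by a factor of at most $1+\nu$. By monotonicity, each of $\tau_\pm$ changes by at most that factor. So (10) extends the bound to all of $I$ with an extra error $O(\nu Sp\,\tau)$. Let $\nu\to0$ slowly. The argument for $\Sigma_-$ is symmetric.

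*Choice of $\theta$.* We have

$$r_i+r_{i'}=(\mu_1+\mu_2)(\tau_+-\tau_-)+\Sigma_+-\Sigma_-+o(Sp\,\tau).$$

At the right endpoint of $I$, we have $\tau_-=\rho\tau_+$ and $\Sigma_+=o(Sp\,\tau)$, so this sum is negative. At the left endpoint it is positive. Let $\theta^*$ be its smallest zero in $I$.

*Splitting the edges.* Condition on $\mathcal G'$, the two profiles, and the numbers $e(j,\{i,i'\})$ for $j\in U'_+\cup U'_-$. Because $u_i=u_{i'}$, these data determine every $u^\theta$, the sums $\Sigma_\pm$ and $r_i+r_{i'}$, and hence $\theta^*$. They do not reveal which of $i,i'$ a given edge meets.

Common neighbors cancel in $r_i-r_{i'}$. Their expected number in $U$ is $O(np^2)$, so whp there are $o(np)$ of them. Among the nodes of $U'_+$ with exactly one edge to the pair, the neighbors of $i$ form a uniform subset of relative size $\mu_3/(\mu_3+\mu_4)+o(1)$. The same holds for $i'$ in $U'_-$, independently.

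At $\theta^*$, the contribution of unlabeled nodes to $r_i-r_{i'}$ therefore has conditional mean at most

$$\Big(\frac{(\mu_3-\mu_4)_+}{\mu_3+\mu_4}+o(1)\Big)(\Sigma_++\Sigma_-)\le w(\mu_3-\mu_4)_+\,\tau+o(Sp\,\tau),$$

by (13). Its conditional variance is at most $\tau(\Sigma_++\Sigma_-)=O(Sp\,\tau^2)$. Labeled nodes contribute $(\mu_1-\mu_2+o(Sp))\tau$. By Chebyshev's inequality and (12), whp

$$r_i-r_{i'}\le-\tfrac12\eta Sq\,\tau\le-\psi(1),$$

since $\tau\ge\psi(1)$ and $Sq\to\infty$. As $r_i+r_{i'}=0$, Proposition 1 applies.

In both cases, Proposition 3 now yields (7) whp. ∎

### B. Proof of Theorem 1(b)

Let $x^*$ equal $\sigma$ on $M$ and $\sigma/3$ on $U$. It suffices to show that $F$ has a positive derivative at $x^*$ in every nonzero direction $f$ supported on $U$. We use the usual level set decomposition

$$f=\int_0^\infty\big(1_{\{f>s\}}-1_{\{f<-s\}}\big)\,ds .$$

Along any edge, the nonzero differences of these layers all have the same sign. The directional derivative is therefore additive over the layers. By the symmetry between the clusters, it remains to treat $f=1_A$ for nonempty $A\subseteq U$.

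Write $A_\pm=A\cap U_\pm$, $k=|A_+|$ and $l=|A_-|$. By (5), the derivative is at least

$$\begin{aligned}D(A)={}&v\,e(A_+,U_+\setminus A)-v\,e(A_+,M_+)+e(A_+,M_-)+w\,e(A_+,U_-\setminus A)\\&+v\,e(A_-,U_-\setminus A)+e(A_-,M_-)-e(A_-,M_+)-v\,e(A_-,U_+\setminus A).\end{aligned}$$

Here we have lowered the coefficient of $e(A_+,U_-\setminus A)$ from $1$ to $w$. Thus $D(A)$ is a weighted sum of independent edge indicators, with probabilities $p_e$ and coefficients $c_e\in[-1,1]$.

*Sets with $|A|\le\eta m$.* Take $t=t^*$. The Chernoff bound gives

$$-\log\mathrm P\{D(A)\le0\}\ge\sum_ep_e(1-e^{-tc_e})\ge kK_++lK_--ptw|A|^2,$$

where $K_-=Sh(t)+mh(vt)$ and

$$K_+=mp(1-e^{-tv})+Sp(1-e^{tv})+Sq(1-e^{-t})+mq(1-e^{-tw}).$$

Concavity gives $mq(1-e^{-tw})\ge mqw(1-e^{-t})=S(p-q)(1-e^{-t})$. Hence

$$K_+-K_-\ge(mq-Sp)(e^{tv}-1)+Sq(e^t-1)\ge(nq-Sp)(e^{tv}-1)\ge0 .$$

Also $K_-\ge J-O(\eta Sp)$ and $ptw|A|=O(\eta Sp)$. For small $\eta$, (2) gives $\mathrm P\{D(A)\le0\}\le n^{-(1+\varepsilon/2)|A|}$. The sum over these nonempty sets tends to zero.

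*Sets with $|A|>\eta m$.* Drop from $\mathrm ED(A)$ the two nonnegative terms for edges inside $U_+$ and inside $U_-$. What remains is affine in each of $k/m$ and $l/m$, and it vanishes at $(0,0)$. At $(1,0)$ and $(1,1)$ it equals $mSp(1-v)$. At $(0,1)$ it equals $\eta mS(p-q)$. Since $1-v\ge\eta$,

$$\mathrm ED(A)\ge\eta mS(p-q)\big[1-(1-k/m)(1-l/m)\big]\ge\tfrac12\eta^2mS(p-q).$$

The variance is $O(m^2pw^2+mSp)=O(mSp)$. Bernstein's inequality gives $\mathrm P\{D(A)\le0\}\le e^{-cmSp}$ for some $c=c(\rho,\eta)>0$. By (2), $Sp=\Omega(\log n)$, so a union bound over the $4^m$ sets completes the proof. ∎

### C. Proof of Theorem 2

The first term of (6) makes $x^{(1)}$ almost harmonic. After rescaling, its differences consist of integer noise and a small cluster signal. The function $\chi$ discards the integers and amplifies the signal.

Since $\beta\to0$, the bumps defining $\chi$ are disjoint. Thus $\chi$ is odd, bounded by $2$, and zero for $|s|\ge\frac12$. Also $|\chi''|=O(d^2/\beta^2)=O(n^2)$. Hence $\Phi$ is even, and it is the maximum of the two convex functions $n^6a_1^2\pm(a_1-a_2-\chi(2a_1))$.

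For $j\in U$, put $\xi_j=e(j,M_+)-e(j,M_-)$ and $\zeta_j=e(j,M)$. The hypotheses give $d/\log^6n\to\infty$. Whp the following statements hold.

1. Every $j\in U_\pm$ has $mp+O(\sqrt{d\log n})$ neighbors in $U_\pm$ and $mq+O(\sqrt{d\log n})$ in $U_\mp$. Also $\zeta_j\le\log n$.
2. $e(A,U\setminus A)\ge qm|A|/2$ for all $A\subseteq U$ with $|A|\le m$.
3. $\sum_j\zeta_j\ge Sd$, $\ |\sum_j\xi_j|\le\sqrt{Sd\log n}$, and $\sum_j\sigma_j\xi_j>0$.
4. $\sum_{k\in U,\,k\sim j}\xi_k=\sigma_jmS(p-q)^2+O(\sqrt{d\log n})$ for every $j\in U$.

Statements 1 and 2 follow from Chernoff and union bounds, and statement 3 from Chebyshev's inequality. For statement 4, condition on the subgraph induced by $U$. The sum then consists of independent signed edge indicators with total variance $O(dSp)=O(d)$, and Bernstein's inequality applies.

Let $L$ be the Laplacian of this subgraph. We claim that every $f\in\mathbb R^U$ satisfies

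$$\max f-\min f=O\big(\|Lf\|_\infty\log n/d\big).\tag{14}$$

Let $A$ contain the $k\le m$ nodes with the largest values. The differences across its boundary are nonnegative and sum to at most $k\|Lf\|_\infty$. By statement 2, there are at least $8cdk$ boundary edges, where $c=1/(16(\rho+1))$. The next $\lfloor ck\rfloor$ nodes receive at most $2cdk$ of them. So $f$ drops by at most $\|Lf\|_\infty/(6cd)$ between ranks $k$ and $k+\lfloor ck\rfloor+1$. In $O(\log n)$ such steps we pass the median. Repeating this from the bottom proves (14).

Let $x$ be the harmonic extension of the labels $\sigma$ on $M$. Then $|x|\le1$ and $(Lx)_j=\xi_j-\zeta_jx_j$ on $U$. By (14), $x$ varies by $O(\log^2n/d)$ on $U$. Summing the equations gives $\sum_j\zeta_jx_j=\sum_j\xi_j$. Statement 3 now yields $\max_U|x|=O(\sqrt{\log n/d})$.

Put $f=dx-\xi-\beta\sigma$ on $U$, and let $d_j$ be the degree of $j$ within $U$. Then

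$$(Lf)_j=(d-d_j)\xi_j-d\zeta_jx_j+\sum_{k\in U,\,k\sim j}\xi_k-\beta(L\sigma)_j .$$

The main parts of the last two terms cancel, because $2\beta mq=mS(p-q)^2$. Hence $\|Lf\|_\infty=O(\sqrt d\log^{3/2}n)$. By (14), $f$ varies by $O(\log^{5/2}n/\sqrt d)=o(\beta)$. Uniformly over $j,k\in U$, therefore,

$$d(x_j-x_k)=(\xi_j-\xi_k)+\beta(\sigma_j-\sigma_k)+o(\beta).\tag{15}$$

Consider a minimizer of (3), which exists by coercivity. Use the coordinates $\hat x=2x^{(1)}-1$ and $z=x^{(1)}-x^{(2)}$. Both equal $\sigma$ on $M$ and are otherwise unconstrained. Compare $(\hat x,z)$ with $(x,\sigma)$, whose absolute value terms are at most $4$ each. Harmonicity of $x$ gives

$$\frac{n^6}{4}\sum_{\{j,k\}\in\mathcal E}\big((\hat x_j-\hat x_k)-(x_j-x_k)\big)^2\le4|\mathcal E|\le8n^2 .$$

The edge differences of $\hat x$ and $x$ thus agree up to $O(n^{-2})=o(\beta/d)$. The integer $\xi_j-\xi_k$ in (15) has absolute value at most $2\log n\le d/4$. It follows that $\chi(\hat x_j-\hat x_k)=\sigma_j-\sigma_k$ on every edge inside $U$. On edges between $U$ and $M$, the difference is $\pm1+o(1)$, and $\chi$ vanishes.

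Let $y=z-\sigma$ and $A_s=\{j\in U:|y_j|>s\}$. Replacing $z$ by $\sigma$ lowers the objective by at least

$$\sum_{\{j,k\}\in\mathcal E,\ j,k\in U}|y_j-y_k|+\sum_{j\in U}\sigma_j\xi_j|y_j|\ \ge\ \int_0^\infty\Big[e(A_s,U\setminus A_s)+\sum_{j\in A_s}\sigma_j\xi_j\Big]ds .$$

If $0<|A_s|\le m$, the integrand is positive by statements 1 and 2. If $|A_s|>m$, the same statements applied to $U\setminus A_s$ bound it below by $\sum_{j\in U}\sigma_j\xi_j>0$. Optimality forces $y=0$. ∎

## V. Numerical Examples

We evaluate (1) in two regimes.

First let $p=16\log n/n$ and $q=4\log n/n$. Then $J/\log n\approx0.97$ at $S=0.018n$, and $J/\log n\approx1.02$ at $S=0.019n$. Asymptotically, every scalar penalty fails with $1.8\%$ of the nodes labeled, while (5) succeeds with $1.9\%$. Plain TV cannot return the cluster indicators at any fixed rate below $q/p=25\%$, because cutting off $M_+$ is then cheaper than the true cut.

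Next let $np/\log n\to\infty$. Near the threshold $w\to0$, and the optimal number of labels per cluster for scalar penalties is

$$S=(1+o(1))\frac{\log n}{\kappa q},\qquad\kappa=\max_{t\ge0}\big[\rho(1-e^{-t})+1-e^t+(\rho-1)^2t\big].$$

For $p=2q$, the maximum is at $t=\log2$, and the threshold is $S=(1+o(1))\log_2(n)/q$.

## References

[1] E. Abbe, "Community detection and stochastic block models: Recent developments," *J. Mach. Learn. Res.*, 2018.

[2] E. Abbe, A. S. Bandeira, and G. Hall, "Exact recovery in the stochastic block model," *IEEE Trans. Inf. Theory*, 2016.

[3] H. Saad and A. Nosratinia, "Community detection with side information: Exact recovery under the stochastic block model," arXiv:1805.08901, 2018.

[4] A. Blum and S. Chawla, "Learning from labeled and unlabeled data using graph mincuts," *ICML*, 2001.

[5] X. Zhu, Z. Ghahramani, and J. Lafferty, "Semi-supervised learning using Gaussian fields and harmonic functions," *ICML*, 2003.

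[6] A. El Alaoui, X. Cheng, A. Ramdas, M. J. Wainwright, and M. I. Jordan, "Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning," *COLT*, 2016.

[7] A. Jung, "Clustering in partially labeled stochastic block models via total variation minimization," arXiv:1911.00958, 2019.

[8] A. Jung, A. O. Hero, A. Mara, S. Jahromi, A. Heimowitz, and Y. C. Eldar, "Semi-supervised learning in network-structured data via total variation minimization," *IEEE Trans. Signal Process.*, 2019.

[9] J. Calder and N. Drenska, "Consistency of semi-supervised learning, stochastic tug-of-war games, and the $p$-Laplacian," arXiv:2401.07463, 2024.

[10] B. Nadler, N. Srebro, and X. Zhou, "Semi-supervised learning with the graph Laplacian: The limit of infinite unlabelled data," *NIPS*, 2009.

[11] J. Calder, D. Slepčev, and M. Thorpe, "Rates of convergence for Laplacian semi-supervised learning with low labeling rates," arXiv:2006.02765, 2020.

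[12] Z. Shi, S. Osher, and W. Zhu, "Weighted nonlocal Laplacian on interpolation from sparse data," *J. Sci. Comput.*, 2017.
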